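# Surrogate Median Regression over Networks Needs No Initial Estimator: A Sharp Global Contraction Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surrogate median regression replaces the median loss by a sequence of least squares problems with pseudo-responses. It is derived from a local Newton expansion, and its theory assumes an accurate initial estimator. In this paper, we ask what the iteration does from an arbitrary starting point. For every symmetric log-concave design and every noise that is unimodal about zero, we prove that each population round at least halves the error. The constant 1/2 is sharp, and it holds in every dimension and at every distance from the truth. For Gaussian designs a single round is exact, and this property characterizes them. The main tool is a sharp approximate Stein identity for log-concave measures. We also give a finite-sample version for sparse regression over a heterogeneous network. Started from zero, the iteration attains the rate $\sqrt{s\log(ep/s)/N}$ once each of the $m$ nodes holds order $s\log(ep/s)+\log m$ observations.

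## 1 Introduction

The median loss protects a regression estimator against heavy-tailed noise, but it is hard to minimize over a network because it is not smooth. Least squares problems, by contrast, have fast decentralized solvers. The decentralized surrogate median regression (deSMR) method of Liu, Mao and Zhang [1] connects the two by repeatedly transforming the responses.

Suppose that each of $m$ nodes holds $n$ observations from the model
$$y=x^{\rm T}\beta^*+\epsilon, \tag{1}$$
where $\epsilon$ is independent of $x\in\mathbb R^p$ and $\beta^*$ has at most $s$ non-zero entries. Write $N=mn$. Given a current estimate $\beta$, each node computes a kernel estimate $\hat f$ of the density of its residuals at zero, and forms
$$\tilde y=x^{\rm T}\beta-\hat f^{-1}\big(\mathbb I[y\le x^{\rm T}\beta]-1/2\big). \tag{2}$$
The network then solves a Lasso problem with responses $\tilde y$, and the process repeats.

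Formula (2) comes from a Newton step in which the Hessian is replaced by its value at $\beta^*$. Accordingly, [1] assumes that every node starts from a consistent estimator whose support lies in the true support. To obtain one, each node must first solve a penalized median regression, which is the type of problem the method was designed to avoid. The same paper also reports divergence from poor initial values. This leads to a question: *from which starting points does the surrogate iteration converge, and how fast?*

For symmetric log-concave designs and unimodal noise, the answer is that it converges from all of them, at a universal speed. Far from $\beta^*$, the number $\hat f$ no longer estimates the noise density. It estimates the density of the current residuals, and this turns out to give the right step length. Our results are as follows.

- At the population level, every round multiplies the error by at most 1/2, and this constant cannot be improved (Theorem 1). The proof rests on a sharp inequality for log-concave measures (Theorem 2).
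- For Gaussian designs, one population round lands exactly on $\beta^*$, whatever the noise and the starting point (Proposition 3). Newton's method itself can diverge in the same model.
- With scale-free rules for the bandwidth and the penalty, the contraction holds in finite samples, uniformly over all sparse starting points (Theorem 4). The nodes may have different design and noise distributions, the noise needs no moments, and the same data are used in every round.

### 1.1 Related Work

The transformation (2) was developed for sparse regression by Chen, Liu, Mao and Yang [2], following [3]. It is a relative of Bickel's one-step M-estimators [4]. The analyses in [1, 2] need a consistent initial estimator, an irrepresentable condition and $s=O(n^r)$ with $r<1/3$. In addition, [1] needs $p<n$ and a common noise density. Theorem 4 needs none of these.

Yang, Shi and Zhu [5] recently weakened the initialization requirement for decentralized sparse quantile regression. Their method starts in a fixed neighborhood of $\beta^*$, uses a step size determined by the local Hessian, and, without sample splitting, assumes $n\gtrsim ms\log(pm)$.

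On a single machine, Shen, Li, Cai and Xia [6] proved convergence of a projected subgradient method from an arbitrary sparse start. Their theorem for sparse regression assumes Gaussian designs and noise with more than one moment. The first step size must match the unknown initial error within a constant factor, and the step size rule changes when the error reaches the noise level. Step sizes computed from small residuals are used in [7] for sparse recovery with outliers.

Our guarantee is global, uses no knowledge of the initial error or the noise scale, and has a sharp constant. The price is a shape condition on the design and the noise, which [1, 2, 5] do not impose. A round here is also a Lasso fit, and so costs more than an iteration of [5] or [6].

The Gaussian case uses Stein's identity [8] in the manner of Brillinger [9]. Related uses appear in [10, 11]. For other designs, Goldstein and Wei [12] bound the error in that identity by a discrepancy from the Gaussian law. Theorem 2 gives a relative bound that needs no closeness to a Gaussian. Its one-dimensional noiseless case follows from classical moment comparisons of the kind found in [13]. The main difficulty in higher dimensions is that a round also changes the direction of the error.

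Section 2 defines the population map and the algorithm. Section 3 states the results, Section 4 works out examples, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 The Surrogate Map for Outer Loop

Consider one node, and let $\Sigma=\mathbb E xx^{\rm T}$, $\Delta=\beta-\beta^*$ and $\operatorname{sgn}(t)=2\mathbb I[t\ge0]-1$. Let $f_\Delta$ be the density of the residual $\epsilon-x^{\rm T}\Delta$. For $\Delta\neq0$, put
$$G(\Delta)=\mathbb E[x\operatorname{sgn}(x^{\rm T}\Delta-\epsilon)],\qquad \ell(\Delta)=\frac1{2f_\Delta(0)}.$$
Replace $\hat f$ in (2) by its target $f_\Delta(0)$ and regress $\tilde y$ on $x$. The resulting coefficient has error
$$T(\Delta)=\Delta-\ell(\Delta)\,\Sigma^{-1}G(\Delta). \tag{3}$$
We call $T$ the *surrogate map*, and set $T(0)=0$.

### 2.2 Scale-Free Bandwidth and Penalty

In [1], the bandwidth and the theoretical penalty are calibrated to the accuracy of the initial estimator. Since we assume no such accuracy, we choose both from the data.

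Fix $\alpha\in(0,1)$ and let $K(t)=(1-|t|)_+$. From its residuals $e_i=y_i-x_i^{\rm T}\beta$, node $j$ computes
$$\hat h_j=\inf\Big\{h>0:\frac1n\sum_{i=1}^nK(e_i/h)\ge\alpha\Big\},\qquad \hat f_j^{-1}=\hat h_j/\alpha. \tag{4}$$
This is the usual kernel estimator with a bandwidth of nearest-neighbor type. The penalty is determined by a working sparsity level $k\le p$.

**Algorithm 1.** Start from any $k$-sparse $\beta_0$, for example $\beta_0=0$. For $v=0,1,\dots$:

1. Each node computes (4) and then (2) at $\beta=\beta_v$.
2. The network considers the problem
$$\min_\beta\ \frac1{2N}\sum_{i=1}^N(\tilde y_i-x_i^{\rm T}\beta)^2+\lambda|\beta|_1. \tag{5}$$
Beginning at $\lambda=|N^{-1}\sum_ix_i\tilde y_i|_\infty$, it halves $\lambda$ as long as the solution at $\lambda/2$ is $k$-sparse.
3. The last $k$-sparse solution is $\beta_{v+1}$. If the halving never stops, take $\lambda=0$ and a limit point of the solutions.

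**Remark 1.** Problem (5) is the consensus problem that the inner loop of [1] addresses. Our question concerns the outer loop, so we take (5) to be solved exactly.

## 3 Theoretical Results

We write $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$ for the usual vector norms, and $\|u\|_A=(u^{\rm T}Au)^{1/2}$. The observations are independent, and identically distributed within each node. Node $j$ has covariance $\Sigma_j$, and in statements about the network $\Sigma=m^{-1}\sum_j\Sigma_j$.

### 3.1 Technical Assumptions

The population results use two assumptions.

**Assumption 1.** At each node, $x$ has an even log-concave density.

**Assumption 2.** At each node, the distribution function of $|\epsilon|$ is concave on $[0,\infty)$.

Assumption 1 covers centered Gaussian laws, product Laplace laws and uniform laws on symmetric convex bodies. Assumption 2 holds for every noise that is unimodal about zero, symmetric or not, including $\epsilon=0$.

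The finite-sample results use two more.

**Assumption 3.** For some $\kappa\ge1$, the eigenvalues of every $\Sigma_j$ lie in $[\kappa^{-1},\kappa]$, and $\|u^{\rm T}x\|_{\psi_2}\le\kappa|u|_2$ for all $u$.

**Assumption 4.** At node $j$, $|\epsilon|$ has a density on $[0,\infty)$ that equals $1/\sigma_j$ at zero and has Lipschitz constant at most $L/\sigma_j^2$, where $L\ge1$.

The scales $\sigma_j$ are arbitrary and unknown. We put $\sigma=\max_j\sigma_j$. Assumptions 2 and 4 hold for the normal, Cauchy and Exp(1) noises simulated in [1], although the last of these does not have median zero.

### 3.2 Global Convergence of the Surrogate Map

**Theorem 1 (Halving).** *Under Assumptions 1 and 2,*
$$\|T(\Delta)\|_\Sigma\le\tfrac12\|\Delta\|_\Sigma\qquad\text{for all }\Delta\in\mathbb R^p.$$
*The constant is sharp for every such noise. When $p=1$ and $|\Delta|\to\infty$, the ratio $T(\Delta)/\Delta$ tends to $-1/2$ for the uniform design and to $1/2$ for the Laplace design.*

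Thus light tails make the step overshoot and exponential tails make it undershoot, and the two extremes give the same factor. Theorem 1 follows from the next inequality, whose left side vanishes for Gaussian $x$.

**Theorem 2 (Approximate Stein identity).** *Let $x$ have an even log-concave density and identity covariance. Let $\psi$ be odd, Lipschitz, non-decreasing, and concave on $[0,\infty)$. Then, for every unit vector $u$,*
$$\big|\,\mathbb E[x\,\psi(u^{\rm T}x)]-u\,\mathbb E\psi'(u^{\rm T}x)\,\big|_2\le\tfrac12\,\mathbb E\psi'(u^{\rm T}x).$$

**Proposition 3 (One-round exactness).** *If $x\sim N(0,\Sigma)$, then $T\equiv0$ for every noise distribution. Conversely, if Assumption 1 holds and $T\equiv0$ for a single noise distribution with bounded density, then $x$ is Gaussian.*

### 3.3 Statistical Properties of the Estimator

For $\delta\in(0,1)$, let
$$d=k\log(ep/k)+\log(1/\delta),\qquad d_m=d+\log m.$$
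Set $\rho=0$ if all the designs are Gaussian, and $\rho=1/2$ otherwise. Constants $C,C_0,C_1$ depend only on $\kappa$ and $L$.

**Theorem 4.** *Suppose that Assumptions 1–4 hold, that $k\ge C_0s$, and that $(d_m/n)^{1/5}\le\alpha\le1/C_0$. With probability at least $1-\delta$, simultaneously for all $k$-sparse $\beta_0$ and all $v\ge0$,*
$$\|\beta_{v+1}-\beta^*\|_\Sigma\le\Big(\rho+C\rho\sqrt{s/k}+C\alpha\Big)\|\beta_v-\beta^*\|_\Sigma+C\sigma\sqrt{d/N}. \tag{6}$$

Iterating (6) gives the following.

**Corollary 5.** *In the setting of Theorem 4, let $\eta\in(0,1/4]$, $k\ge Cs/\eta^2$ and $\alpha\le\eta/C$. On the same event,*
$$\|\beta_v-\beta^*\|_\Sigma\le(\tfrac12+\eta)^v\,\|\beta_0-\beta^*\|_\Sigma+C\sigma\sqrt{d/N}.$$
*For Gaussian designs and $\alpha=(d_m/n)^{1/5}$, the factor $(\frac12+\eta)^v$ can be replaced by $(Cd_m/n)^{v/5}$.*

Take $k\asymp s$ with $\alpha$ and $\delta$ fixed. The sample size condition is then $n\gtrsim s\log(ep/s)+\log m$, and the final error is of order $\sigma\sqrt{s\log(ep/s)/N}$. When the $\sigma_j$ are comparable, this is the minimax rate for the pooled data [14].

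For Gaussian designs with $n/d_m\ge N^c$ for some $c>0$, a bounded number of rounds suffices whenever the initial error is at most $\sigma N^{O(1)}$. The constant round count of [1, 2] therefore holds even when the algorithm starts from zero.

## 4 Examples

**Three versions of the Newton step.** Let $x\sim N(0,I)$ and $\epsilon\sim N(0,1)$. The population median loss is proportional to $(1+|\Delta|_2^2)^{1/2}$, so the updates are explicit.

| Update | New error | Behavior |
|---|---|---|
| Newton, exact Hessian | $-\lvert\Delta\rvert_2^2\,\Delta$ | diverges if $\lvert\Delta\rvert_2>1$ |
| Surrogate, true noise density | $\{1-(1+\lvert\Delta\rvert_2^2)^{-1/2}\}\Delta$ | moves less than one unit per round |
| Surrogate, residual density | $0$ | exact in one round |

In particular, using the estimated density is much faster than using the true one.

**The shape conditions cannot simply be dropped.** Let $p=1$. For $x=\pm1$ and Cauchy noise, $T(\Delta)=\Delta-(1+\Delta^2)\arctan\Delta$, and the iterates diverge if $|\Delta|\ge2$. For a Laplace design of unit variance and $\epsilon=\pm1$, we have $T(\Delta)=\Delta/2-\operatorname{sgn}(\Delta)/\sqrt2$ for $\Delta\ne0$. This map has the attracting cycle $\pm\sqrt2/3$.

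**Intercepts and skewed designs.** Suppose that the model has an intercept, $x$ has any log-concave density, and $\epsilon$ is unimodal about any point. Each node can take differences of disjoint pairs of observations. The intercept cancels, $x-x'$ is symmetric and log-concave, and $\epsilon-\epsilon'$ is symmetric and unimodal [15]. Theorem 1 then applies to the slopes. So does Theorem 4, if the differences satisfy Assumptions 3 and 4.

## 5 Conclusion

Although it is derived from a local expansion, the outer loop of surrogate median regression converges globally under symmetric log-concave designs and unimodal noise. Its worst-case population factor is exactly 1/2, and the factor is zero for Gaussian designs. With a scale-free bandwidth and penalty, the initial estimator can be discarded. We have not treated support recovery, truncated inner loops, or noise that depends on the covariates.

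## Supplementary Material

Notation introduced within a part is local to that part.

### A. Proof of Theorem 2

We use Prékopa's theorem [16] that marginals of log-concave functions are log-concave. It implies that, for a symmetric log-concave variable $t$, the survival function of $|t|$ is both convex and log-concave.

We also use the crossing criterion [17]. If $W,W'\ge0$ have equal means and $\mathbb P(W>y)-\mathbb P(W'>y)$ changes sign at most once, from positive to negative, then $\mathbb E\Phi(W)\le\mathbb E\Phi(W')$ for convex $\Phi$. Let $\mathcal E$ be a standard exponential variable. Applying the criterion to squares, any $W>0$ with a log-concave survival function satisfies
$$\mathbb E\Phi(W^2)\le\mathbb E\Phi\big(\tfrac12\mathcal E^2\,\mathbb EW^2\big)\qquad\text{for convex }\Phi. \tag{7}$$
Taking $\Phi(y)=-\sqrt y$ gives $\mathbb EW^2\le2(\mathbb EW)^2$.

Every admissible $\psi$ is a positive mixture of the identity and the functions $\psi_a(t)=\max\{-a,\min\{t,a\}\}$, $a>0$. By the triangle inequality it suffices to treat $\psi_a$. Put
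$$t=u^{\rm T}x,\quad Y=|t|,\quad S(y)=\mathbb P(Y>y),\quad q=S(a),\quad P=1-q,$$
$$w=\mathbb E[x\psi_a(t)]/P,\qquad r=u^{\rm T}w>0.$$
Let $\omega\in[0,\pi/2)$ be the angle between $u$ and $w$. We must prove
$$D:=|u-w|_2^2=1-2r+r^2/\cos^2\omega\le1/4. \tag{8}$$
If $q=0$ then $w=u$, so assume $q>0$. Step 1 treats $q\le1/e$. Steps 2–4 treat $q>1/e$ in the three ranges $r\ge1$, $3/5\le r\le1$ and $r\le3/5$.

**Step 1: $q\le1/e$.** Let $W$ have the law of $Y-a$ given $Y>a$. Write $\mu=\mathbb EW/a$ and $B=\mathbb EW^2$. Log-concavity gives
$$S(a+y)/S(a)\le\min\{S(y),q^{y/a}\}.$$
Hence $B\le1$, $\mu\le1$, and $B\le2a^2\mu^2\le2a^2\mu$.

Since $P(u-w)=\mathbb E[x(Pt-\psi_a(t))]$, Bessel's inequality yields
$$P^2D\le\mathbb E\{(Y-a)_+-qY\}^2=q^2-q\{2qa^2\mu-(1-2q)B\}. \tag{9}$$
If $q\le1/3$, the right side is at most $q^2+q(1-3q)B\le q-2q^2$. This is at most $P^2/4$, because the difference is $(1-3q)^2/4$.

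Now let $1/3<q\le1/e$, so that $q<3/8$ and $1-2q\ge2(3q-1)$. Convexity gives $S(a+y)\ge q-Py/a$, and so $\mu\ge q/(2P)\ge1/4$. Therefore
$$2qa^2\mu-(1-2q)B\ge2a^2\{(3q-1)\mu+(1-2q)\mu(1-\mu)\}\ge(3q-1)a^2(1+\mu).$$
Because $Y$ has a non-increasing density,
$$1=\mathbb EY^2\le Pa^2/3+q(a^2+2a^2\mu+B)\le a^2\{(1+2q)/3+4q\mu\}.$$
Multiplying by $(1+q)/(4q)\le1$, we obtain
$$\frac{1+q}{4q}\le a^2\Big\{\frac{1+2q}3+(1+q)\mu\Big\}\le a^2\Big(\frac7{12}+\frac38+\mu\Big)\le a^2(1+\mu).$$
Thus the right side of (9) is at most $q^2-(3q-1)(1+q)/4=P^2/4$.

**Step 2: $q>1/e$ and $r\ge1$.** Here $P<2/3$. We first bound $\Gamma=P|w|_2/a$.

The variable $V=1-S(Y)$ is uniform on $[0,1]$. Convexity of $S$ gives $|\psi_a(t)|/a\le c(V)$, where $c(y)=\min\{y/P,1\}$. Let $Q$ be the quantile function of $|w^{\rm T}x|/|w|_2$. It is convex, with $Q(0)=0$ and $\int_0^1Q^2=1$. By rearrangement, $\Gamma\le\int_0^1Qc$.

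The ratio $Q(y)/y$ is non-decreasing and $c(y)/y$ is non-increasing. Chebyshev's association inequality for the measure $3y^2dy$, followed by Cauchy–Schwarz, gives
$$\Gamma\le3\int_0^1yQ(y)\,dy\int_0^1yc(y)\,dy\le\sqrt3\Big(\frac12-\frac{P^2}6\Big).$$

Rescale by setting $Z=PY/a$, so that $\mathbb P(Z\le P)=P$. Let $m_2=\mathbb EZ^2$ and $\eta=\mathbb E\min\{Z^2/P,Z\}$. Then $\eta=rm_2\ge m_2$ and $m_2D=m_2-2\eta+\Gamma^2$. It therefore suffices to show
$$2\eta-\tfrac34m_2\ge\tfrac34-\tfrac12P^2+\tfrac1{12}P^4. \tag{10}$$

We have $\mathbb P(Z>Py)\ge q^y$ for $y\in[0,1]$, and $q>1/e$. So, given $Z\le P$, the ratio $Z/P$ stochastically dominates $\mathcal E$ conditioned on $\mathcal E\le1$. The latter has second moment $(2e-5)/(e-1)>1/4$. Hence
$$\nu:=P^2/3-P^{-1}\mathbb E[Z^2;Z\le P]\le P^2/12.$$

Let $\tilde Z$ be obtained from $Z$ by spreading its mass on $[0,P]$ uniformly over that interval. Its survival function $\tilde S$ is log-concave on $[P,\infty)$, and $\tilde S(y)\ge(1-y)_+$ by convexity of $S$. So, for some $b\ge0$,
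$$\mathbb E\tilde Z=\eta+\nu+P^2/6=(1+b^2)/2,\qquad\mathbb E\tilde Z^2=m_2+P\nu. \tag{11}$$

Suppose that (10) fails. Its left side is at least $5\eta/4$, so $\eta<\frac35-\frac25P^2+\frac1{15}P^4$. By (11) and $P<2/3$,
$$b^2<\tfrac15-\tfrac3{10}P^2+\tfrac2{15}P^4\le\tfrac15(1-P^2)\le(1-P)^2.$$
Thus $b<1/2$ and $P\le1-b$.

Compare $\tilde S$ with the survival function $S_b$ that equals $1-y$ on $[0,1-b]$ and $be^{-(y-1+b)/b}$ afterwards. (For $b=0$ both laws are uniform.) The two laws have the same mean. Moreover, $\tilde S\ge S_b$ on $[0,1-b]$, and $\log(\tilde S/S_b)$ is concave beyond that interval. The crossing criterion gives
$$\mathbb E\tilde Z^2\le\int_0^\infty2yS_b(y)\,dy=\tfrac13+b^2+\tfrac23b^3.$$
Combining this with (11),
$$2\eta-\tfrac34m_2\ge\tfrac34-\tfrac13P^2+\tfrac14b^2(1-2b)-(2-\tfrac34P)\nu\ge\tfrac34-\tfrac12P^2+\tfrac1{16}P^3.$$
Since $P<3/4$, this implies (10), a contradiction.

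**Step 3: an angle bound, and the range $3/5\le r\le1$.** We show that, for every $a$,
$$\sin\omega\le\frac{1-\log2}{\log2}<\frac1{\sqrt5}. \tag{12}$$
This gives $D\le(1-r)^2+r^2/4$, which is at most $1/4$ on $[3/5,1]$.

We first claim that if $V$ has a log-concave density $\phi$ and $\mathbb E\psi_a(V)=0$, then
$$\mathbb EV_-\ge(2\log2-1)\,\mathbb EV_+. \tag{13}$$

Suppose that $\mathbb P(V>0)=e^{-y_0}\le1/2$. Since $-\log\mathbb P(V>\cdot)$ is convex, $V$ has the law of $\Lambda(\mathcal E)$ for a concave increasing $\Lambda$ with $\Lambda(y_0)=0$. Then $\Lambda(y)\le c_1(y-y_0)$ for some $c_1>0$. As $y_0\ge\log 2$,
$$\frac{\mathbb EV_-}{\mathbb EV_+}\ge\frac{\mathbb E(y_0-\mathcal E)_+}{\mathbb E(\mathcal E-y_0)_+}=1+(y_0-1)e^{y_0}\ge2\log2-1.$$

Suppose instead that $\mathbb P(V>0)>1/2$, and put $S_\pm(y)=\mathbb P(\pm V>y)$. The difference $S_+-S_-$ is positive at zero and has integral zero over $[0,a]$. It therefore has a first zero $y_1\in(0,a)$, where the common value $s_1$ is positive. Differentiating there gives $\phi(-y_1)\le\phi(y_1)$. By log-concavity, $\phi\le\phi(y_1)$ on $(-\infty,-y_1]$. With $c_2=\phi(y_1)/s_1$, we get for $y\ge0$
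$$S_+(y_1+y)\le s_1e^{-c_2y},\qquad S_-(y_1+y)\ge s_1(1-c_2y)_+.$$
Since $e^{-c_2y}\ge(1-c_2y)_+$, it follows that
$$\mathbb EV=\int_a^\infty(S_+-S_-)\le\frac{s_1}{2c_2}\le\mathbb EV_-.$$
Hence $\mathbb EV_-\ge\frac12\mathbb EV_+$, and (13) holds in both cases.

Now assume $\omega>0$. Let $z$ be the coordinate of $x$ along the unit vector in $\operatorname{span}(u,w)$ that is orthogonal to $w$ and has positive inner product with $u$. Then
$$\mathbb Ez^2=1,\qquad\mathbb E[z\psi_a(t)]=0,\qquad\mathbb E[zt]=\sin\omega. \tag{14}$$
Let $V$ have the law of $t$ reweighted by $z_+/\mathbb Ez_+$. Its density is log-concave by Prékopa's theorem. By the symmetry of $(t,z)$,
$$\mathbb E\psi_a(V)=0,\qquad\frac{\mathbb EV}{\mathbb E|V|}=\frac{\mathbb E[zt]}{\mathbb E|zt|}\ge\sin\omega.$$
By (13), $\mathbb EV/\mathbb E|V|\le(1-\log2)/\log2$. This proves (12).

**Step 4: $q>1/e$ and $r\le3/5$.** Write $\theta=\sin\omega$. We will show that
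$$2r\ge1+\theta^2. \tag{15}$$
This gives $r\ge1/2$ and $\cos^2\omega\ge2-2r$. Then (8) follows from
$$D\le1-2r+\frac{r^2}{2-2r}=\frac14+\frac{(2r-1)(5r-3)}{4(1-r)}\le\frac14.$$

Let $t'=t+aU$, where $U$ is uniform on $[-1,1]$ and independent of $x$. Then $\mathbb E[\operatorname{sgn}(t')\mid x]=\psi_a(t)/a$, and $t'$ has density $P/(2a)$ at zero. Let $\chi$ be the even log-concave density of $(t',z)$. For $\lambda\ge0$, define
$$\phi(y)=2\int(1+\lambda z')_+\,\chi(y,z')\,dz',\qquad\zeta=\mathbb E(\lambda|z|-1)_+.$$
If $\theta=0$, we take $\lambda=\zeta=0$ and let $\phi$ be twice the density of $t'$.

The function $\phi$ is log-concave. By symmetry and (14),
$$\phi(0)\ge P/a,\qquad\int_0^\infty y\phi(y)\,dy\ge\mathbb E|t'|+\lambda\theta,\qquad I:=\int_0^\infty\phi\le1+\zeta.$$
The tail $\int_y^\infty\phi$ is log-concave, so it is at most $Ie^{-\phi(0)y/I}$. Integrating gives $\phi(0)\int_0^\infty y\phi(y)\,dy\le I^2$. With $h=Pr/a=\mathbb E\min\{Y^2/a,Y\}$, we conclude that
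$$r(1+\zeta)^2\ge h\,\mathbb E|t'|+\lambda\theta h. \tag{16}$$

The conditional mean of $|t'|$ given $Y$ is $(Y^2+a^2)/(2a)$ for $Y\le a$, and $Y$ otherwise. Thus $h$ and $\mathbb E|t'|$ are both expectations of concave functions of $Y^2$. With $\tau=\sqrt2a$, inequality (7) gives
$$\sqrt2\,h\ge\mathbb E\min\{\mathcal E^2/\tau,\mathcal E\}=\frac{2-(2+\tau)e^{-\tau}}\tau,\qquad\sqrt2\,\mathbb E|t'|\ge\frac\tau2+\frac{1-e^{-\tau}}\tau. \tag{17}$$
The product of the two lower bounds equals
$$1+\frac{e^{-\tau}}{2\tau^2}\Big\{8(\cosh\tau-1)-2\tau(1-e^{-\tau})-2\tau^2-\tau^3\Big\}.$$
The term in braces is non-negative, because $\cosh\tau-1\ge\tau^2/2+\tau^4/24$ and $1-e^{-\tau}\le\tau-\tau^2/2+\tau^3/6$. Hence $h\,\mathbb E|t'|\ge1/2$.

Next, $ah=Pr<0.38$. If $\tau\ge1$, then (17) would give $ah\ge(2-3/e)/2>0.44$. So $\tau<1$, and (17) gives $\sqrt2h\ge2-3/e>0.89$.

For $\theta>0$, choose $\lambda=\sqrt2\mu$ with $\mu=0.8\,\theta$. By (12), $1/\mu>2.79$. Applying (7) to $|z|$,
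$$\zeta\le\tfrac12\mathbb E(\lambda^2z^2-1)_+\le\tfrac12\mathbb E(\mu^2\mathcal E^2-1)_+=\mu^2(1+1/\mu)e^{-1/\mu}\le0.15\,\theta^2.$$
Now (16) gives $2r(1+0.15\theta^2)^2\ge1+1.42\,\theta^2$. Since $\theta^2\le1/5$, we also have $(1+\theta^2)(1+0.15\theta^2)^2\le1+1.37\,\theta^2$. This proves (15) and the theorem. ∎

### B. Proofs of Theorem 1 and Proposition 3

By a linear change of variables, assume $\Sigma=I$. Write $\Delta=ru$ with $r>0$ and $|u|_2=1$. Let $g$ be the density of $t=u^{\rm T}x$, and let $M(c)=\mathbb E[x\,\mathbb I[t\ge c]]$. Both functions are even. Conditioning on $\epsilon$ in (3) gives
$$\frac{T(\Delta)}r=u-\frac{\mathbb EM(|\epsilon|/r)}{\mathbb Eg(|\epsilon|/r)}. \tag{18}$$

*Proof of Theorem 1.* By Assumption 2 and Khinchine's representation of monotone densities, $|\epsilon|/r$ has the law of $A|U|$. Here $U$ is uniform on $[-1,1]$, and $A\ge0$ is independent of $U$. For $a>0$,
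$$\mathbb EM(aU)=\frac{\mathbb E[x\psi_a(t)]}{2a},\qquad\mathbb Eg(aU)=\frac{\mathbb P(|t|\le a)}{2a}.$$
Theorem 2 therefore gives $|\mathbb EM(aU)-u\,\mathbb Eg(aU)|_2\le\frac12\mathbb Eg(aU)$. This extends to $a=0$ by continuity. Averaging over $A$ and using (18) proves the bound.

For $p=1$, the ratio $T(\Delta)/\Delta$ tends to $1-\mathbb E|x|/(2g(0))$ by bounded convergence. This equals $-1/2$ for the uniform law and $1/2$ for the Laplace law. ∎

*Proof of Proposition 3.* For Gaussian $x$ we have $M(c)=g(c)u$, so (18) vanishes.

Conversely, suppose that $T\equiv0$. The function $F=u^{\rm T}M-g$ is bounded and integrable, and $\mathbb EF(|\epsilon|/r)=0$ for all $r>0$. Integrating against $r^{-z-1}dr$ with $0<z<1$ gives
$$\mathbb E|\epsilon|^{-z}\int_0^\infty F(y)y^{z-1}dy=0.$$
The first factor is positive, and it is finite because the noise density is bounded. So the Mellin transform of $F$ vanishes on $(0,1)$, and by analyticity on the corresponding strip. Hence $F=0$ almost everywhere.

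This says that $g(y)=\int_y^\infty t\,g(t)\,dt$, which forces $g$ to be the standard normal density. Since $u$ is arbitrary, $x$ is Gaussian. ∎

### C. Proof of Theorem 4

Throughout, $\Delta$ ranges over $2k$-sparse vectors, and $\gamma=\sqrt{d_m/n}\le\alpha^{5/2}$. Let $\mathcal U$ be the set of $2k$-sparse $u$ with $\|u\|_\Sigma\le1$, and put $\|\xi\|_*=\sup_{u\in\mathcal U}u^{\rm T}\xi$.

At node $j$, let $H_{j,\Delta}$ be the distribution function of $|\epsilon-x^{\rm T}\Delta|$. Hats denote empirical versions. Define
$$Z_j(\Delta)=\frac1n\sum_{i=1}^nx_i\operatorname{sgn}(x_i^{\rm T}\Delta-\epsilon_i)-G_j(\Delta),\qquad\hat\ell_j(\Delta)=\frac{\hat h_j}{2\alpha},$$
with $G_j(0)=0$ and $\ell_j(0)=\sigma_j$.

**Lemma 6.** *With probability at least $1-\delta/2$, for all $j$, all $\Delta$ and all $u,u'\in\mathcal U$,*
$$|u^{\rm T}(\hat\Sigma_j-\Sigma_j)u'|\le C\gamma,\qquad\sup_y|\hat H_{j,\Delta}(y)-H_{j,\Delta}(y)|\le C\gamma,\qquad\|Z_j(\Delta)\|_*\le C\gamma. \tag{19}$$
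*Moreover, $\sup_\Delta\|m^{-1}\sum_jZ_j(\Delta)\|_*$ has $L_d$ norm at most $C\sqrt{d/N}$.*

*Proof.* We use standard tools from [18]. Put $d_0=k\log(ep/k)$. Taking a $1/4$-net on each support reduces suprema over $\mathcal U$ to maxima over $e^{Cd_0}$ points, up to a constant factor. Bernstein's inequality then gives the first bound.

The sets $\{x^{\rm T}\Delta\ge\epsilon\}$ and $\{|\epsilon-x^{\rm T}\Delta|\le y\}$ form a union of $e^{Cd_0}$ classes of VC dimension $O(k)$, so their VC dimension is at most $Cd_0$. The VC bound and the bounded differences inequality give the second bound.

For the remaining claims, consider $n'$ independent observations with design matrix $X$, a fixed $u\in\mathcal U$, and $d_0\le b\le n'$. After symmetrization with random signs $\varepsilon_i$, we must bound
$$\sup_\Delta\Big|\sum_i\varepsilon_i(u^{\rm T}x_i)\operatorname{sgn}(x_i^{\rm T}\Delta-\epsilon_i)\Big|.$$
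Given the data, this process is sub-Gaussian for the metric $|Xu|_2\|\cdot\|_{L_2(Q)}$, where $Q$ has weights proportional to $(u^{\rm T}x_i)^2$. The uniform entropy bound for VC classes and Dudley's inequality bound the conditional $L_b$ norm by $C|Xu|_2\sqrt b$.

By Assumption 3, $|Xu|_2$ has $L_b$ norm at most $C\sqrt{n'}$. The maximum over the net costs a factor $e^{Cd_0/b}\le C$. Taking $(n',b)=(N,d)$ proves the last claim. Taking $(n',b)=(n,d_m)$, with Markov's inequality and a union bound over $j$, proves the third bound in (19). ∎

**Lemma 7.** *On the event (19), for all $j$ and $\Delta$,*
$$|\hat\ell_j(\Delta)/\ell_j(\Delta)-1|\le C\alpha,\qquad|\hat\ell_j(\Delta)-\hat\ell_j(0)|\le C\alpha^{-3/2}\|\Delta\|_\Sigma.$$

*Proof.* Write $H=H_{j,\Delta}$, $\ell=\ell_j(\Delta)$ and $r=\|\Delta\|_{\Sigma_j}$. We first show that
$$0\le y/\ell-H(y)\le C(y/\ell)^2\qquad\text{for }y\ge0. \tag{20}$$
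As in Part B, we may replace $\epsilon$ by its symmetrization, which has the form $AU$. By Assumption 4, the residual density then has Lipschitz constant at most $L/\sigma_j^2$. So $|y/\ell-H(y)|\le Ly^2/\sigma_j^2$. Together with Assumption 2, this proves (20) when $r=0$.

Let $r>0$. Given $A$, the residual is symmetric and log-concave. If its density at zero is $c_A/2$, then
$$1-e^{-c_Ay}\le H(y\mid A)\le c_Ay.$$
For $A=0$ the lower bound implies $r^2\le2/c_0^2$. Convolution does not increase the maximum of a density, so $c_A\le c_0\le\sqrt2/r$. Since $\mathbb Ec_A=1/\ell$, averaging gives $0\le y/\ell-H(y)\le y^2/r^2$.

The two estimates show that $y/\ell-H(y)\le Cy^2/(\sigma_j+r)^2$. Also, $\mathbb P(|\epsilon|\le\sigma_j/L)\ge1/(2L)$, so Chebyshev's inequality gives $H(\sigma_j/L+2r)\ge3/(8L)$. As $H(y)\le y/\ell$, we get $\ell\le C(\sigma_j+r)$. This proves (20).

The kernel average in (4) is continuous and non-decreasing in $h$. By (19) and (20), it equals
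$$\frac1h\int_0^h\hat H(y)\,dy=\frac h{2\ell}+O\big((h/\ell)^2+\gamma\big).$$
Since $\gamma\le\alpha^2$, we obtain $\hat h=2\alpha\ell(1+O(\alpha))$, which is the first claim. It also follows that $I=\{i:|e_i|\le\hat h\}$ has at least $3\alpha n/2$ elements.

Let $e'$ be another residual vector, with bandwidth $\hat h'$, and put $b=3|I|^{-1}\sum_{i\in I}|e_i-e_i'|$. Since $\sum_{i\in I}(\hat h-|e_i|)=\alpha n\hat h$,
$$\sum_i(\hat h+b-|e_i'|)_+\ge\alpha n\hat h+\tfrac23|I|b\ge\alpha n(\hat h+b).$$
Therefore $\hat h'-\hat h\le b\le3|e-e'|_2/\sqrt{\alpha n}$. Apply this in both orders to the residuals at $\Delta$ and at $0$. By (19), their distance is at most $C\sqrt n\|\Delta\|_\Sigma$, which gives the second claim. ∎

**Lemma 8.** *Let $\xi(\Delta)=N^{-1}\sum_ix_i(\tilde y_i-x_i^{\rm T}\beta^*)$, with the pseudo-responses formed at $\beta^*+\Delta$. With probability at least $1-\delta$, (19) holds and, for all $\Delta$,*
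$$\|\xi(\Delta)\|_*\le(\rho+C\alpha)\|\Delta\|_\Sigma+C\sigma\sqrt{d/N}.$$

*Proof.* By (2) and (3), $\xi(\Delta)$ is the average over $j$ of
$$\Sigma_jT_j(\Delta)+(\hat\Sigma_j-\Sigma_j)\Delta-\{\hat\ell_j(\Delta)-\ell_j(\Delta)\}G_j(\Delta)-\{\hat\ell_j(\Delta)-\hat\ell_j(0)\}Z_j(\Delta)-\hat\ell_j(0)Z_j(\Delta).$$
For the first term and $u\in\mathcal U$, Theorem 1, Proposition 3 and Cauchy–Schwarz give
$$\frac1m\sum_ju^{\rm T}\Sigma_jT_j(\Delta)\le\frac\rho m\sum_j\|u\|_{\Sigma_j}\|\Delta\|_{\Sigma_j}\le\rho\|\Delta\|_\Sigma.$$
The next three terms each have norm at most $C\alpha\|\Delta\|_\Sigma$. This follows from Lemmas 6 and 7, the identity $\ell_jG_j=\Sigma_j(\Delta-T_j)$, and $\alpha^{-3/2}\gamma\le\alpha$.

The last term must be averaged over the nodes before taking norms. By Lemma 7, on the event (19), $\hat\ell_j(0)$ coincides with its truncation $\bar\ell_j$ to the interval $[\sigma_j(1-C\alpha),\sigma_j(1+C\alpha)]\subset[0,2\sigma]$. The variable $\bar\ell_j$ depends only on the noise at node $j$, and $Z_j(0)$ has mean zero given that noise. Hence, for $u\in\mathcal U$,
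$$\begin{aligned}|\mathbb E[\bar\ell_ju^{\rm T}Z_j(\Delta)]|&=\big|\mathbb E[(\bar\ell_j-\sigma_j)\,u^{\rm T}\{Z_j(\Delta)-Z_j(0)\}]\big|\\&\le C\alpha\sigma_j\,\mathbb E\big[|u^{\rm T}x|\,\mathbb I[|\epsilon|\le|x^{\rm T}\Delta|]\big]\le C\alpha\|\Delta\|_\Sigma.\end{aligned}$$
The last step uses $\mathbb P(|\epsilon|\le y)\le y/\sigma_j$.

For the centered part, let $\mathcal N(F)$ denote the $L_d$ norm of $\sup_\Delta\|F(\Delta)\|_*$. Symmetrization over nodes, the contraction principle and desymmetrization give
$$\mathcal N\Big(\sum_j(\bar\ell_jZ_j-\mathbb E\bar\ell_jZ_j)\Big)\le2\,\mathcal N\Big(\sum_j\varepsilon_j\bar\ell_jZ_j\Big)\le4\sigma\,\mathcal N\Big(\sum_j\varepsilon_jZ_j\Big)\le8\sigma\,\mathcal N\Big(\sum_jZ_j\Big).$$
By Lemma 6 and Markov's inequality, the centered average is at most $C\sigma\sqrt{d/N}$ with probability at least $1-\delta/2$. ∎

*Proof of Theorem 4.* Work on the event of Lemma 8. Since $\beta_v$ is $k$-sparse, the lemma applies to $\xi=\xi(\beta_v-\beta^*)$. Put $B=\|\xi\|_*$ and $\hat\Sigma=m^{-1}\sum_j\hat\Sigma_j$.

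Let $\beta^*+D$ be any solution of (5). The optimality condition is $\xi-\hat\Sigma D=\lambda z$, where $z$ is a subgradient of $|\cdot|_1$ at $\beta^*+D$. With $\mathcal S$ the support of $\beta^*$, it implies
$$D^{\rm T}\hat\Sigma D\le\xi^{\rm T}D+\lambda(|D_{\mathcal S}|_1-|D_{\mathcal S^c}|_1). \tag{21}$$

We claim that the solution is $k$-sparse whenever $\lambda>C_1B/\sqrt k$. The argument is of the type used in [19]. Separating the $k$ largest entries of $\xi$ from the rest gives
$$\xi^{\rm T}D\le\sqrt\kappa B\,(|D|_2+|D|_1/\sqrt k).$$
For $C_1\ge4\sqrt\kappa$ and $k\ge16s$, inequality (21) then forces $|D|_1\le\sqrt k|D|_2$.

Split $D$ into blocks of $k$ entries in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $|D|_2+|D|_1/\sqrt k\le2|D|_2$. So (19) yields $D^{\rm T}\hat\Sigma D\ge|D|_2^2/C$ and $\|\hat\Sigma D\|_*\le C|D|_2$. By (21), $|D|_2\le C(B+\lambda\sqrt s)$.

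If the solution had more than $k$ non-zero entries, the optimality condition on $k$ of them would give $\lambda\sqrt k\le C(B+\lambda\sqrt s)$. This is impossible when $C_0$ and $C_1$ are large, which proves the claim.

It follows that Algorithm 1 selects $\lambda\le2C_1B/\sqrt k$. Its error $D=\beta_{v+1}-\beta^*$ is $2k$-sparse, so (19) and (21) give
$$(1-C\gamma)\|D\|_\Sigma^2\le B\|D\|_\Sigma+\lambda\sqrt s|D|_2\le\big(1+C\sqrt{s/k}\big)B\,\|D\|_\Sigma.$$
Substituting the bound on $B$ from Lemma 8 proves (6). ∎
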